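# When Muon Meets Less Curvature Than Adam: A Sharp Law in Width, Batch Size and Kronecker Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) measured that Muon's updates have lower Normalized Directional Sharpness (NDS) than Adam's, and traced Muon's advantage to this gap. Their theorem compares Muon with gradient descent on a noiseless, aligned quadratic. We prove the gap for Adam itself, with momentum and minibatch sampling, along non-quadratic trajectories and under any learning-rate schedule.

Suppose that the gradient noise is aligned with a curvature matrix $H$ whose rows have comparable norms. First, Adam's trajectory-averaged NDS is at least of order $\|H\|_F/\sqrt{b+k}$, where $b$ is the batch size and $k$ is the effective rank of $H$. Second, Muon's NDS is at most of order $\sqrt r\,\|H\|_F/d$, where $r$ is the Kronecker rank and $d$ is the width. One family of problems attains both bounds, so the guaranteed ratio $d/\sqrt{r(b+k)}$ is sharp. Third, data imbalance widens the guaranteed gap, and the same law holds for within-layer curvature.

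For a fixed Hessian, the bound on Adam holds for all $\beta_1<\beta_2$ and is false at $\beta_1=\beta_2$. On noisy quadratics, it also yields a polynomial separation between the two optimizers in training time.

## 1 Introduction

Muon (Jordan et al., 2024) often trains language models faster than Adam (Kingma and Ba, 2015). Wang et al. (2026) located the difference in the second-order term of the loss. In their experiments, the two optimizers have similar first-order gains and update norms, but Muon moves along directions of lower curvature. The gap grows with data imbalance and persists within layers.

Their theory leaves Adam out. The obstacle is that Adam's denominator depends on the whole gradient history, and this history reacts to Adam's own steps. Such feedback might steer the update away from sharp directions. Two questions therefore remain.

> 1. *Must Adam meet more curvature than Muon, however its learning rate is tuned?*
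> 2. *Which features of the model, the data and the batch set the size of the gap?*

For the first question, we show that Adam cannot keep fresh minibatch noise out of its update. The key is a deterministic inequality: along every gradient sequence, the derivative of Adam's update with respect to the current gradient is positive on average. Noise in sharp directions then produces motion in sharp directions. Adam can damp this motion only through a large denominator, and a large denominator forces curvature too. The resulting lower bound needs no small learning rate, no stationarity, and no limit in $\beta_2$ or in the dimension.

For the second question, we pair this with an upper bound for Muon. Of the four structural assumptions of Wang et al., it uses only low Kronecker rank. We then show that both bounds are attained, and we convert the curvature gap into a gap in loss.

> When curvature is spread evenly over the coordinates, Adam's NDS exceeds Muon's by a factor of order at least $d/\sqrt{r(b+k)}$. This factor cannot be improved, and the ordering can reverse once $b\gg d^2/r$.

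## 2 Related Work

**Muon and its baselines.** Shen et al. (2025) bound the curvature along orthogonalized updates for structured Hessians. Davis and Drusvyatskiy (2025) compare one spectral step with one gradient step, and Gonon et al. (2026) show that one-step comparisons can mislead. Tao et al. (2026) separate Muon from SGD in worst-case complexity.

Comparisons with Adam usually replace it by sign descent. This is done by Ma et al. (2026) on problems that decouple spectrally, and by Shulgin et al. (2026) on deterministic quadratics. Closest in message are Paquette et al. (2026), who analyze high-dimensional Gaussian matrix regression and find that SignSGD gives no preconditioning in a generic basis. Our lower bound keeps both of Adam's moving averages and does not need a model of the loss.

**Adam and non-diagonal curvature.** Balles et al. (2020) relate the benefit of sign descent to diagonal concentration of the Hessian. Xiao et al. (2024) derive risk curves for SignSGD and extend them heuristically to Adam. Cohen et al. (2025) describe the oscillations of full-batch RMSProp through informally derived flows. Orvieto and Gower (2025) find empirically that $\beta_1=\beta_2$ works well, and this is precisely the boundary at which our lower bound fails. We know of no earlier dimension-free lower bound on the NDS of Adam.

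**Noise, curvature and proof tools.** The curvature cost of gradient noise for SGD underlies the batch-size model of McCandlish et al. (2018). Thomas et al. (2020) study the similarity between noise covariance and Hessian. We bound a variance from below by integration by parts, an idea of Stein (1981) and Cacoullos (1982). Our short bound for Muon is a form of the cross-norm inequality of quantum information (Rudolph, 2003). The growing-radius argument in Theorem 7 comes from greedy approximation (DeVore and Temlyakov, 1996).

## 3 Preliminaries

The parameter $W_t$ consists of $L$ matrices with $N$ entries in total, and we identify it with a vector in $\mathbb R^N$. Conditionally on the past, the minibatch gradient $g_t$ is the mean of $b\ge1$ independent copies of $G_t+X_t$, where $X_t$ is centered with covariance $\Sigma_t$. We write $\xi_t=g_t-G_t$.

The curvature $H_t\succeq0$ is an $N\times N$ matrix, such as the Hessian of a convex loss or the Gauss–Newton matrix of a network. The quantities $G_t$, $\Sigma_t$ and $H_t$ may depend on the past in any way.

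**Adam** starts from $m_0=v_0=0$ and computes, entrywise,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad z_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.$$
It sets $W_{t+1}=W_t-\eta_tz_t$. Here $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. Bias correction is absorbed into $\eta_t$, as in the efficient form given by Kingma and Ba (2015).

**Muon** keeps $B_t=\mu B_{t-1}+g_t$, with $B_0=0$ and $\mu\in[0,1)$. It sets $W_{t+1}=W_t-\eta_tO_t$, where each layer $O_{t,\ell}$ is the polar factor of $B_{t,\ell}$. Our NDS bounds use only
$$\|O_{t,\ell}\|_{\rm op}\le1,\qquad \|O_t\|_F^2\ge Ld. \tag{1}$$
For full-rank momentum, the *width* $d$ is the mean of the smaller dimensions of the layers. Rescaled Newton–Schulz updates satisfy (1) with a correspondingly smaller $d$.

**Notation.** Following Wang et al., the NDS of a direction $Z$ and its trajectory averages are
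$$\mathcal S_t(Z)=\frac{\langle Z,H_tZ\rangle}{\|Z\|_F^2},\qquad \bar{\mathcal S}_T^{\sf Adam}=\frac1T\sum_{t=1}^T\mathcal S_t(z_t),\qquad \bar{\mathcal S}_T^{\sf Muon}=\frac1T\sum_{t=1}^T\mathcal S_t(O_t),$$
with $\mathcal S_t(0)=0$. The *effective rank* and the *row balance* of a matrix $H\succeq0$ are
$$k=\frac{(\operatorname{tr}H)^2}{\|H\|_F^2},\qquad \delta=\frac{\big(\sum_i\|He_i\|\big)^2}{N\|H\|_F^2}\in(0,1].$$
Thus $\delta=1$ when all rows have the same norm. We write $H^+$ for the pseudoinverse, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb E_{t-1}$ for expectation given the past before $g_t$ is drawn.

## 4 Main Results

Section 4.1 bounds Adam's NDS from below, and Section 4.2 compares it with Muon's. Sections 4.3 and 4.4 treat data imbalance and within-layer curvature.

### 4.1 Adam's NDS Has a Floor That No Learning Rate Removes

We make three assumptions on the steps $t\le T$.

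**Assumption 1 (Noise–Curvature Alignment).** There are a fixed $H\succeq0$ with positive diagonal and a number $\kappa\ge1$ such that, almost surely and for all $i$,
$$\frac{(H_t)_{ii}}{H_{ii}},\quad\frac{(\Sigma_t)_{ii}}{H_{ii}},\quad\frac{(H_t^2)_{ii}}{(H^2)_{ii}},\quad\frac{(H_t\Sigma_t)_{ii}}{(H^2)_{ii}}\ \in[1,\kappa].$$

The model case is the information-matrix identity $\Sigma_t=H_t$. The assumption then asks that diagonal entries and row norms drift by bounded factors. Eigenvectors may change at every step.

**Assumption 2 (Tails).** Either $X_t$ is conditionally Gaussian, or there is $K\ge1$ such that for all $i$,
$$\mathbb E_{t-1}|X_{t,i}|^3\le KH_{ii}^{3/2},\qquad \mathbb E_{t-1}\big[X_{t,i}^2\,|(H_tX_t)_i|\big]\le KH_{ii}^{1/2}(H^2)_{ii}.$$

The second option covers sampling from a finite dataset.

**Assumption 3 (Bounded Signal).** Each $G_t$ lies in the range of $H_t$, and $\frac1T\sum_{t\le T}\mathbb E\langle G_t,H_t^+G_t\rangle\le\nu$ for some $\nu\ge1$.

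The quantity $\langle G_t,H_t^+G_t\rangle$ is twice the decrease predicted for a full Newton step. If $H_t$ dominates the second moment of the per-sample gradient, then $G_tG_t^\top\preceq H_t$, and $\nu=1$ holds automatically.

**Theorem 1 (Curvature floor of Adam).** *Suppose Assumptions 1–3 hold, $\epsilon^2\le\operatorname{tr}H/(Nb)$, and*
$$\kappa(1-\beta_2)<1-\beta_1^2/\beta_2. \tag{2}$$
*There are $c,C>0$, depending only on $(\beta_1,\beta_2,\kappa)$, with the following property. If*
$$T\ge T_0:=C\log\big(2\nu b+\max_iH_{ii}/\epsilon^2\big),$$
*and if $b\ge CK^2$ in the non-Gaussian case, then for every choice of learning rates,*
$$\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}\ \ge\ c\,\delta^2\,\frac{\|H\|_F}{\sqrt{\nu b+k}}.$$

For $\kappa=1$, condition (2) is exactly $\beta_1<\beta_2$. The pair $(0.8,0.95)$ used by Wang et al. allows $\kappa\le6.5$, and $(0.9,0.999)$ allows $\kappa\le189$. The condition on $\epsilon$ says that it lies below the typical noise level of one coordinate.

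Some dependence on the basis is unavoidable, since Adam can adapt to curvature that is concentrated on a few coordinates. In generic row and column bases, however, $\delta$ is of order one.

**Proposition 2.** *Let $H$ act on $m\times n$ matrices, and let $U,V$ be independent Haar orthogonal matrices. The operator $Z\mapsto U\,H[U^\top ZV]\,V^\top$ satisfies $\mathbb E\sqrt\delta\ge2/\pi$.*

### 4.2 Low Kronecker Rank Keeps Muon below That Floor

Each block of $H_t$, from layer $\ell'$ to layer $\ell$, has a Kronecker singular value decomposition (Van Loan and Pitsianis, 1993). It takes the form $Z\mapsto\sum_js_jP_jZQ_j$, where $s_j\ge0$ and the families $\{P_j\}$ and $\{Q_j\}$ are Frobenius-orthonormal.

**Assumption 4 (Low Kronecker Rank).** Every block of $H_t$ satisfies $(\sum_js_j)^2\le r\sum_js_j^2$.

This holds when each block is a sum of $r$ Kronecker products. It also allows a rapidly decaying tail.

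**Theorem 3 (The NDS gap).** *Suppose a Muon run satisfies (1), Assumption 4 and $\|H_t\|_F^2\le\kappa\|H\|_F^2$. Then at every step,*
$$\mathcal S_t(O_t)\le\frac{\sqrt{\kappa r}\,\|H\|_F}{d}.$$
*If an Adam run satisfies the hypotheses of Theorem 1 with the same $H$, then*
$$\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}\ \ge\ \frac{c\,\delta^2}{\sqrt\kappa}\cdot\frac{d}{\sqrt{r(\nu b+k)}}\cdot\mathbb E\,\bar{\mathcal S}_T^{\sf Muon}.$$

The two runs may visit different parameters, provided their curvature has the same overall size. All cross-layer terms are included, and depth does not enter the ratio explicitly.

> **Finding 1:** With balanced rows and bounded signal, Muon has lower NDS than Adam once $d^2$ exceeds a constant multiple of $r(b+k)$.

### 4.3 Data Imbalance Widens the Guaranteed Gap

Suppose the data fall into $n$ classes with frequencies $p_j$, so that $H=\sum_jp_jH^{(j)}$. Assume each $H^{(j)}\succeq0$ has trace $\tau$ and effective rank at most $k_0$.

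**Corollary 4.** *Put $k_p=k_0/\sum_jp_j^2$. Under the hypotheses of Theorem 3,*
$$\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}-\mathbb E\,\bar{\mathcal S}_T^{\sf Muon}\ \ge\ \frac{\tau}{\sqrt{k_p}}\left(\frac{c\,\delta^2}{\sqrt{\nu b+k_p}}-\frac{\sqrt{\kappa r}}{d}\right)$$
*whenever the right side is positive. For Zipf frequencies $p_j\propto j^{-s}$, with the other parameters fixed, this positive bound is nondecreasing in $s$.*

At the levels $s=0,\frac12,1$ tested by Wang et al., $k_p/k_0$ has order $n$, $n/\log n$ and $\log^2n$, respectively.

> **Finding 2:** Imbalance enters the guarantee through the probability that two samples belong to the same class.

### 4.4 The Same Law Holds within Layers

Let $H_t^{\rm w}$ and $H^{\rm w}$ be the block-diagonal parts of $H_t$ and $H$. Let $k_{\rm w}$ and $\delta_{\rm w}$ be the effective rank and row balance of $H^{\rm w}$. The within-layer NDS $\bar{\mathcal S}_{T,\rm w}$ is defined with $H_t^{\rm w}$ in place of $H_t$.

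**Corollary 5.** *In the setting of Theorem 3, suppose both runs also satisfy Assumptions 1 and 2 for $(H_t^{\rm w},H^{\rm w})$. Suppose $T\ge T_0$ with $L\nu$ in place of $\nu$. Then*
$$\mathbb E\,\bar{\mathcal S}_{T,\rm w}^{\sf Adam}\ \ge\ \frac{c\,\delta_{\rm w}^2}{\sqrt\kappa}\cdot\frac{d}{\sqrt{r(\nu b+k_{\rm w}/L)}}\cdot\mathbb E\,\bar{\mathcal S}_{T,\rm w}^{\sf Muon}.$$

> **Finding 3:** The within-layer gap obeys the same law, with the effective rank counted per layer.

## 5 A Case Study of Noisy Matrix Quadratics

We now show that the law is sharp and that it constrains the loss.

### 5.1 Noisy Quadratic Model

Let $W\in\mathbb R^{d\times d}$, let $H\succeq0$ have positive diagonal, and set
$$f(W)=\tfrac12\langle W-W^\star,H(W-W^\star)\rangle,\qquad \xi_t\sim\mathcal N(0,H/b).$$
Assumptions 1 and 2 hold with $\kappa=1$, and $\langle G_t,H^+G_t\rangle=2f(W_t)$. We do not assume that the gradient is aligned with $H$. Throughout this section, $\epsilon^2\le\operatorname{tr}H/(Nb)$.

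### 5.2 Theoretical Results

**Theorem 6 (Sharpness).** *Let $d=npl$, where $n\ge1$, $p$ is a power of two and $l$ is even. Fix $b,T\ge1$. In each case below there is a noisy quadratic with $\delta=1$, $r=3p^2$ and $n^2/3\le k\le9n^2$. For all sufficiently small learning rates, it satisfies Assumptions 1–4 with $\kappa=\nu=1$, together with the stated bounds.*

- ***Both bounds are attained.*** *If $\beta_1<\beta_2$, then*
$$\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}\le C\frac{\|H\|_F}{\sqrt{b+k}},\qquad \bar{\mathcal S}_T^{\sf Muon}\ge\frac{\sqrt r\,\|H\|_F}{3d}\quad\text{almost surely}.$$
- ***Equal decay rates break the floor.*** *If $\beta_1=\beta_2$ and $b\ge n^2$, then*
$$\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}\le C\Big(\frac kb\Big)^{1/6}\frac{\|H\|_F}{\sqrt{b+k}}.$$

*The constant $C$ depends only on $(\beta_1,\beta_2)$.*

By the first part, Adam can have much lower NDS than Muon when $b\gg d^2/r$. By the second, the strict inequality in (2) is needed.

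For the loss, write $\bar f_T=\frac1T\sum_{t\le T}\mathbb Ef(W_t)$ and
$$\Gamma=\max_{\|O\|_{\rm op}\le1}\langle O,HO\rangle\le\sqrt r\,\|H\|_F,\qquad R=\|W_1-W^\star\|_{\rm op}.$$
Fix a target level $0<h\le\min\{1/4,\Gamma R^2\}$ and put $\alpha=h/(\Gamma R^2)$. Let $R_F$ be the Frobenius distance from $W_1$ to $\{f\le h\}$.

**Theorem 7 (From curvature to loss).**

- ***Muon.*** *If $b\ge256\,d\operatorname{tr}H/(\alpha^4\Gamma^2R^2)$ and $T\ge16/((1-\mu)\alpha^3)$, then the constant learning rate $R/(\alpha T)$ gives $\bar f_T\le h$.*
- ***Adam.*** *Let $\beta_1<\beta_2$, and let the possibly adaptive learning rates lie in $[\eta/\rho,\eta]$ for some fixed $\eta>0$ and $\rho\ge1$. If $T\ge T_0+1$, with $\nu=1$, and $\bar f_T\le h$, then*
$$T\ \ge\ \frac{c\,\delta R_F}{\rho}\left(\frac{\|H\|_F}{h\sqrt{b+k}}\right)^{1/2},$$
*where $c>0$ depends only on $(\beta_1,\beta_2)$.*

Consider the two-level model of Wang et al. with minibatch noise. Take $H=\sum_{i\le d}w_i\langle M_i,\cdot\rangle M_i$, where $M_i=u_iv_i^\top$ for normalized Hadamard bases $(u_i)$ and $(v_i)$. Let $w_1=1$ and $w_i=1/d$ for $i\ge2$. Start from $W_1-W^\star=\sum_iy_iM_i$ with $y_i\in[1,2]$.

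Then $\delta=1$, $r,k\le4$ and $\Gamma,R\in[1,2]$. Since $f(W)\ge\sum_i\langle W-W^\star,M_i\rangle^2/(2d)$, we also have $R_F\ge\sqrt d/4$. Fix $h$, $\rho$ and the momentum parameters. Let $Cd\le b\le d^2$, and let $1/\epsilon$ be polynomial in $d$.

Muon then reaches average loss $h$ at every horizon beyond a constant. Adam reaches it at no horizon between $C\log d$ and $c(d^2/b)^{1/4}$, whatever $\eta$ is. For $b\asymp d$, the upper end has order $d^{1/4}$.

> **Finding 4:** On this model, the gap in training time is at least of the order of the square root of the guaranteed NDS ratio.

### 5.3 Proof Sketch

We describe the proof of Theorem 1 for Gaussian noise, $\Sigma_t=H_t=H$ and $\nu=1$. The full proof is in Appendix A. Let $P$ be the time average of $\mathbb E\langle z_t,Hz_t\rangle$, and let $\mathcal D$ be that of $\sum_i\mathbb E(\sqrt{v_{t,i}}+\epsilon)$.

**A small denominator passes noise into sharp directions.** Given the past, $z_{t,i}$ depends only on $g_{t,i}$. Integration by parts gives
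$$\mathbb E\langle z_t,H\xi_t\rangle=\frac1b\sum_i(H^2)_{ii}\,\mathbb E\frac{\partial z_{t,i}}{\partial g_{t,i}}.$$
With momentum, this derivative can be negative, because a larger gradient also enlarges the denominator. A telescoping bound shows that the negative part is smaller on average when $\beta_1<\beta_2$. Cauchy–Schwarz then gives
$$\sqrt P\,\mathcal D\gtrsim\delta N\|H\|_F/\sqrt b.$$

**A large denominator also costs curvature.** The denominator is controlled by the first-order gain $\langle g_t,z_t\rangle$. By Assumption 3, the signal part of this gain is at most $\sqrt P$ on average. Hence
$$\mathcal D\lesssim\sqrt P+\sqrt{N\operatorname{tr}H/b}.$$

Eliminating $\mathcal D$ proves the floor. The example in Theorem 6 balances these two costs. For Theorem 7, the floor limits the step length that is compatible with a small loss, and so limits the distance Adam can travel.

## 6 Conclusion

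We proved that Adam has an NDS floor set by batch size and effective rank, while Muon has an NDS ceiling set by width and Kronecker rank. The resulting ratio is sharp, and it accounts for the direction of the data-imbalance and within-layer effects reported by Wang et al.

The result is a scaling law. Its constants are not optimized, and they do not certify the ratio of about $1.8$ measured in their experiments. We use positive semidefinite population curvature, whereas they measure the full minibatch Hessian. Their evidence for low Kronecker rank covers attention blocks only. Our loss comparison is restricted to quadratics, and we do not explain why Muon's cross-layer share falls during training.

## A Proof of Theorem 1

Write $a=\beta_1$, $\beta=\beta_2$ and $\gamma=1-\beta$. Define
$$D_{t,i}=\sqrt{v_{t,i}},\qquad\phi_{t,i}=\frac1{D_{t,i}+\epsilon},\qquad\sigma_i^2=\frac{H_{ii}}b,\qquad\pi_i=\frac{(H^2)_{ii}}{\|H\|_F^2},$$
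$$\zeta^2=\frac{(1-a)^2}{\gamma(1-a^2/\beta)}\ge1,\qquad\theta=\frac{\sqrt\kappa\,\gamma\zeta}{1-a}.$$
Note that $(\sum_i\sqrt{\pi_i})^2=\delta N$. Condition (2) says $\theta<1$, and it implies $a<\beta$. Constants $c,C$ depend only on $(a,\beta,\kappa)$ and may change between lines. We omit the index $i$ when working with one coordinate.

Apply Cauchy–Schwarz to $m_t=(1-a)\sum_ja^jg_{t-j}$, and use $v_t\ge\beta v_{t-1}$. For every gradient sequence, this gives
$$|m_t|\le\zeta D_t,\qquad|z_t|\le\zeta,\qquad\phi_t\le\beta^{-1/2}\phi_{t-1}. \tag{3}$$
Set
$$P=\frac1T\sum_{t=1}^T\mathbb E\langle z_t,H_tz_t\rangle,\qquad\mathcal D=\frac1T\sum_{t=1}^T\sum_i\mathbb E(D_{t,i}+\epsilon).$$
By (3), $\mathbb E\,\bar{\mathcal S}_T^{\sf Adam}\ge P/(\zeta^2N)$. It therefore suffices to prove
$$\frac PN\ge c\,\delta^2\frac{\|H\|_F}{\sqrt{\nu b+k}}. \tag{4}$$

The argument has three steps, and its lemmas are proved in Appendix C.

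- **Step 1** shows that the update is correlated with the fresh noise, up to error terms.
- **Step 2** absorbs the error terms by discarding an initial segment.
- **Step 3** bounds the denominator and concludes.

**Step 1: Correlation with the fresh noise.** Let $J_{t,i}=\partial z_{t,i}/\partial g_{t,i}$, with the past held fixed. Put $c_1=(1-a)(1-\theta)>0$.

**Lemma 8 (Positive average slope).** *For every scalar gradient sequence, all weights $\omega_t\in[1,\kappa]$ and all $0\le s<T$,*
$$\sum_{t=s+1}^T\omega_tJ_t\ \ge\ c_1\sum_{t=s+1}^T\phi_t-\sqrt\kappa\,\zeta\,\phi_s.$$

**Lemma 9 (Integration by parts).** *Let $\omega_{t,i}=(H_t\Sigma_t)_{ii}/(H^2)_{ii}$. Then*
$$\frac{b}{(H^2)_{ii}}\,\mathbb E_{t-1}\big[z_{t,i}(H_t\xi_t)_i\big]\ \ge\ \omega_{t,i}\,\mathbb E_{t-1}J_{t,i}-\chi\,\sigma_i\phi_{t-1,i}^2,$$
*where $\chi=0$ for Gaussian noise and $\chi=CK/\sqrt b$ otherwise.*

Define
$$A_t=\sum_i\pi_i\mathbb E\phi_{t,i},\qquad A_t'=\sum_i\pi_i\sigma_i\mathbb E\phi_{t,i}^2.$$
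Both are finite because $\phi_{t,i}\le1/\epsilon$. Multiply Lemma 9 by $\pi_i$, sum over $i$ and $t$, take expectations, and apply Lemma 8 to each coordinate. For every deterministic $s<T$,
$$\frac b{\|H\|_F^2}\sum_{t=s+1}^T\mathbb E\langle z_t,H_t\xi_t\rangle\ \ge\ c_1\sum_{t=s+1}^TA_t-\sqrt\kappa\,\zeta A_s-\chi\sum_{t=s}^{T-1}A_t'. \tag{5}$$

**Step 2: Removing the error terms.** Let $C_0=4/(\beta\sqrt\gamma)$ and $t_1=\lceil\log_2(2+\max_iH_{ii}/\epsilon^2)\rceil$.

**Lemma 10 (The denominator is rarely small).** *For $1\le t\le T$, we have $A_t'\le\frac12A_{t-1}'+C_0A_t$. Moreover, any two of the numbers $A_t+A_t'$ with $t_1\le t\le T$ have ratio at most $C\sqrt{\nu bT}$.*

Let $U_s=\sum_{t=s+1}^T(A_t+A_t')$, and fix a small constant $u\in(0,\frac12]$. We claim that some integer $s\in[t_1,T/2]$ satisfies
$$A_s+A_s'\le uU_s. \tag{6}$$
Otherwise $U_{s-1}>(1+u)U_s$ throughout this range, and Lemma 10 gives
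$$(1+u)^{T/2-t_1}\le U_{t_1-1}/U_{\lfloor T/2\rfloor}\le C\sqrt{\nu bT}.$$
This is false for $T\ge T_0$ when the constant in $T_0$ is large enough.

Fix such an $s$, and put $Y=\sum_{t=s+1}^TA_t$. Summing the recursion in Lemma 10 gives $\sum_{t=s+1}^TA_t'\le A_s'+2C_0Y$. With (6), this yields $U_s\le(1+2C_0)Y+U_s/2$, so $U_s\le6C_0Y$.

The right side of (5) is therefore at least
$$c_1Y-(\sqrt\kappa\,\zeta u+2\chi)U_s\ \ge\ \big(c_1-6C_0(\sqrt\kappa\,\zeta u+2\chi)\big)Y\ \ge\ c_1Y/2.$$
The last step holds when $u$ is small enough and, in the non-Gaussian case, $b\ge CK^2$.

We now apply Cauchy–Schwarz twice. Writing $\sqrt{\pi_i}=\sqrt{\pi_i\phi_{t,i}}\sqrt{D_{t,i}+\epsilon}$ gives
$$(T-s)^2\delta N\le Y\cdot T\mathcal D,\qquad\text{so}\qquad Y\ge\frac{T\delta N}{4\mathcal D}.$$
Also, $\mathbb E\langle\xi_t,H_t\xi_t\rangle=\mathbb E\operatorname{tr}(H_t\Sigma_t)/b\le\kappa\|H\|_F^2/b$, so
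$$\sum_{t=s+1}^T\mathbb E\langle z_t,H_t\xi_t\rangle\le T\sqrt P\,\sqrt{\kappa/b}\,\|H\|_F.$$
Inserting these bounds into (5), we obtain
$$\sqrt P\;\mathcal D\ \ge\ \frac{c_1\,\delta N\|H\|_F}{8\sqrt{\kappa b}}. \tag{7}$$

**Step 3: Bounding the denominator.**

**Lemma 11 (The gain controls the denominator).** *For every scalar gradient sequence,*
$$\sum_{t=1}^T(D_t+\epsilon)\le2\epsilon T+\frac4{1-a}\sum_{t=1}^Tg_tz_t.$$

Split $\langle g_t,z_t\rangle=\langle G_t,z_t\rangle+\langle\xi_t,z_t\rangle$. We have $\langle G_t,z_t\rangle^2\le\langle G_t,H_t^+G_t\rangle\langle z_t,H_tz_t\rangle$. By Assumption 3, the expected time average of the first term is thus at most $\sqrt{\nu P}$. By (3), the second term has expectation at most $\zeta\sqrt{\kappa N\operatorname{tr}H/b}$.

Since $N\epsilon\le\sqrt{N\operatorname{tr}H/b}$, Lemma 11 gives
$$\mathcal D\le C\big(\sqrt{\nu P}+\sqrt{N\operatorname{tr}H/b}\big).$$
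Combining this with (7), the number $x=P/N$ satisfies
$$\sqrt{\nu b}\;x+\sqrt{x\operatorname{tr}H}\ \ge\ c\,\delta\|H\|_F.$$
One of the two terms is at least half of the right side. Hence
$$x\ge\frac{c\,\delta\|H\|_F}{2\sqrt{\nu b}}\qquad\text{or}\qquad x\ge\frac{c^2\delta^2\|H\|_F^2}{4\operatorname{tr}H}=\frac{c^2\delta^2\|H\|_F}{4\sqrt k}.$$
Since $\delta\le1$, either inequality implies (4). This proves Theorem 1. ∎

## B Proofs of the Remaining Theorems

### B.1 Proof of Theorem 3

Suppose $\|P_j\|_F=\|Q_j\|_F=1$, and let $O,O'$ have operator norm at most one. Then
$$\langle O,P_jO'Q_j\rangle=\langle P_j^\top O,O'Q_j\rangle\le1.$$
By Assumption 4, the block $(\ell,\ell')$ contributes at most $\sum_js_j\le\sqrt r\,\|(H_t)_{\ell\ell'}\|_F$ to $\langle O_t,H_tO_t\rangle$. Cauchy–Schwarz over the $L^2$ blocks gives
$$\langle O_t,H_tO_t\rangle\le\sqrt r\,L\|H_t\|_F\le\sqrt{\kappa r}\,L\|H\|_F.$$
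Dividing by $\|O_t\|_F^2\ge Ld$ proves the first claim. The second follows from Theorem 1. ∎

### B.2 Proof of Theorem 6

**Step 1: The instance.** Let $Q$ be a $p\times p$ orthogonal matrix with entries $\pm p^{-1/2}$. Let $e=l^{-1/2}(1,\dots,1)^\top\in\mathbb R^l$ and $E=I_{np}\otimes ee^\top$. Define:

- $\Pi$, the orthogonal projector onto $\{X\otimes Q\otimes ee^\top:X\in\mathbb R^{n\times n}\}$;
- $\Pi'$, the projector $Z\mapsto(I-E)Z(I-E)$;
- $\Psi=yy^\top$, where $y$ has entries $\pm d^{-1/2}$ and $Ey=0$, which is possible because $l$ is even.

Then $\Pi\Pi'=0$ and $\Pi'\Psi=\Psi$. For a parameter $\lambda\in(0,1]$, set
$$H=\Pi+\lambda\langle\Psi,\cdot\rangle\Psi+\frac\lambda N\Pi',$$
and start at a point with gradient $G=\sqrt\lambda\,\Psi$.

All three projectors have constant diagonal. So do $H$ and $H^2$, and hence $\delta=1$. Both $\operatorname{tr}H$ and $\|H\|_F^2$ lie in $[n^2,n^2+2]$, which gives the range of $k$.

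The projector $\Pi$ is a tensor product of three operators, acting on $n\times n$, $p\times p$ and $l\times l$ matrices. Their Kronecker ranks are $1$, at most $p^2$, and $1$. The other two terms of $H$ have Kronecker rank one. Thus $H$ has Kronecker rank at most $p^2+2\le3p^2$.

Finally, $\langle G,H^+G\rangle<1$. The directions of both optimizers are bounded, so Assumption 3 holds with $\nu=1$ for small enough learning rates.

**Step 2: Muon.** The momentum has the form $X\otimes Q\otimes ee^\top+M'$, with $M'$ in the range of $\Pi'$. It is block diagonal with respect to $E$ and $I-E$, and both blocks are almost surely invertible. Hence
$$\Pi O_t=\operatorname{polar}(X)\otimes Q\otimes ee^\top,\qquad\|O_t\|_F^2=d.$$
It follows that $\mathcal S_t(O_t)\ge np/d\ge\sqrt r\,\|H\|_F/(3d)$.

**Step 3: Adam.** By bounded convergence, it suffices to prove the bounds with the parameter held fixed. We use the notation of Appendix A. Then $g_{t,i}=G_i(1+\varsigma w_{t,i})$, where each $w_{t,i}$ is standard normal and
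$$\varsigma^2=\frac{\operatorname{tr}H}{b\lambda}\le\frac{3n^2}{b\lambda}.$$
Let $m^\circ,D^\circ,z^\circ$ be Adam's quantities at time $t$ in the absence of noise. The matrix $z^\circ$ is a multiple of $\Psi$, so $\Pi z^\circ=0$. The ratio $\|\Pi z_t\|/\|z_t\|$ is at most the sine of the angle between $z_t$ and $z^\circ$, which is at most $\|z_t-z^\circ\|/\|z^\circ\|$. Writing $\hat z_i=z_{t,i}/z_i^\circ$, we get
$$\mathcal S_t(z_t)\le2\lambda+\frac1N\sum_i(\hat z_i-1)^2. \tag{8}$$

Fix a coordinate, and put $\hat m=m_t/m^\circ$, $\hat D=D_t/D^\circ$ and $\hat\epsilon=\epsilon/D^\circ$. Let $\|\cdot\|_\beta$ be the Euclidean norm on histories whose weights are proportional to $\beta^{t-j}$ and sum to one. Then $\hat D=\|\mathbf 1+\varsigma w\|_\beta$, and
$$|\hat D-1|\le\varsigma\|w\|_\beta,\qquad\mathbb E(\hat m-1)^2\le\varsigma^2,\qquad\mathbb E\|w\|_\beta^4\le3.$$
By (3), $|\hat m|\le\zeta\hat D/(1-a)$. The identity
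$$\hat z-1=(\hat m-1)+\frac{\hat m(1-\hat D)}{\hat D+\hat\epsilon}$$
now gives $\mathbb E(\hat z-1)^2\le C\varsigma^2$.

Choose $\lambda=n/\sqrt{b+n^2}$. If $b\ge n^2$, then $\varsigma^2\le6\lambda$, and (8) gives $\mathbb E\mathcal S_t(z_t)\le C\lambda$. If $b<n^2$, then $\mathcal S_t(z_t)\le\|H\|_{\rm op}\le2\le3\lambda$. Since $\lambda\le3\|H\|_F/\sqrt{b+k}$, the first claim follows.

**Step 4: Equal decay rates.** If $a=\beta$, then $\hat m/\hat D$ is the cosine of the angle between $\mathbf 1$ and $\mathbf 1+\varsigma w$ in the norm $\|\cdot\|_\beta$. Hence $|\hat m/\hat D-1|\le2\varsigma^2\|w\|_\beta^2$. Moreover,
$$\hat z=\frac{\hat m}{\hat D}\Big(1+\frac{\hat\epsilon(\hat D-1)}{\hat D+\hat\epsilon}\Big),\qquad\hat\epsilon\le\frac{\varsigma}{\sqrt\gamma}.$$
The fraction in parentheses has absolute value at most $2\hat\epsilon|\hat D-1|$ if $\hat D\ge\frac12$, and at most $2|\hat D-1|^2$ otherwise. Thus $\mathbb E(\hat z-1)^2\le C\varsigma^4$.

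Choose $\lambda=(n^2/b)^{2/3}$, so that $\varsigma^4\le9\lambda$. Then (8) gives $\mathbb E\mathcal S_t(z_t)\le C(n^2/b)^{1/6}\,n/\sqrt b$, which is the second claim. ∎

### B.3 Proof of Theorem 7

**Muon.** Let $\eta=R/(\alpha T)$ and $\sigma_*=\sqrt{d\operatorname{tr}H/b}$, so that $\mathbb E\|\xi_t\|_*\le\sigma_*$. Rescale the momentum to a convex combination $\hat B_t$ of past gradients. Its mean lag is at most $\mu/(1-\mu)$.

Cauchy–Schwarz for the form $H$ gives $\|HO\|_*\le\Gamma$ whenever $\|O\|_{\rm op}\le1$. So $\|G_{t+1}-G_t\|_*\le\eta\Gamma$, and
$$\mathbb E\|\hat B_t-G_t\|_*\le\frac{\eta\Gamma\mu}{1-\mu}+\sigma_*.$$
Put $R_t=R+(t-1)\eta$, which bounds $\|W_t-W^\star\|_{\rm op}$. We have
$$\langle G_t,O_t\rangle\ge\|G_t\|_*-2\|\hat B_t-G_t\|_*,\qquad 2f(W_t)\le R_t\|G_t\|_*.$$
Expanding the quadratic, $f_t=\mathbb Ef(W_t)$ therefore satisfies
$$f_{t+1}\le\Big(1-\frac{2\eta}{R_t}\Big)f_t+\eta\Delta,\qquad\Delta=\frac{2\eta\Gamma}{1-\mu}+2\sigma_*.$$
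Multiplying by $R_t$ gives $R_tf_{t+1}\le R_{t-1}f_t-\eta f_t+\eta\Delta R_t$. Sum over $t\le T$ and use $f_1\le\Gamma R^2/2$:
$$\bar f_T\le\frac{Rf_1}{\eta T}+\Delta(R+\eta T)\le\frac h2+\frac{4\Gamma R^2}{(1-\mu)\alpha^2T}+\frac{4R\sigma_*}\alpha.$$
The hypotheses on $T$ and $b$ make each of the last two terms at most $h/4$.

**Adam.** Suppose $\bar f_T\le h\le\frac14$. The first $T-1$ steps then satisfy Assumption 3 with $\nu=1$. Let $x_0$ be the right side of (4), so that
$$\sum_{t<T}\mathbb E\langle z_t,Hz_t\rangle\ge(T-1)Nx_0.$$
Since $\eta_tz_t=W_t-W_{t+1}$, we have $\eta_t^2\langle z_t,Hz_t\rangle\le4f(W_t)+4f(W_{t+1})$. Hence $(\eta/\rho)^2(T-1)Nx_0\le8Th$, and so $\eta\sqrt N\le4\rho\sqrt{h/x_0}$.

With positive probability, some iterate $W_t$ with $t\le T$ lies in $\{f\le h\}$. By (3), every step has length at most $\eta\zeta\sqrt N$. Therefore $R_F\le4\rho\zeta T\sqrt{h/x_0}$, which rearranges to the claim. ∎

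## C Proofs of Supporting Results

### C.1 Proof of Lemma 8

Let $\psi_t=1/(D_t(D_t+\epsilon)^2)$, with $\psi_t=0$ if $D_t=0$. Differentiation gives
$$J_t=(1-a)\phi_t-\gamma m_tg_t\psi_t.$$
By (3), $m_t^2\psi_t\le\zeta^2\phi_t$. The AM–GM inequality then yields
$$\gamma|m_tg_t|\psi_t\le\frac{\sqrt\kappa\,\gamma}{2\zeta}m_t^2\psi_t+\frac\zeta{2\sqrt\kappa}\gamma g_t^2\psi_t\le\frac{(1-a)\theta}2\phi_t+\frac\zeta{2\sqrt\kappa}\gamma g_t^2\psi_t.$$
Since $1\le\omega_t\le\kappa$,
$$\omega_tJ_t\ge(1-a)\Big(1-\frac\theta2\Big)\phi_t-\frac{\sqrt\kappa\,\zeta}2\,\gamma g_t^2\psi_t. \tag{9}$$

The function $v\mapsto1/(\sqrt v+\epsilon)$ is convex, with derivative $-\psi_t/2$ at $v_t>0$. So $(v_t-v_{t-1})\psi_t\le2(\phi_{t-1}-\phi_t)$. If $v_t=0$, both sides vanish. Using $\gamma g_t^2=\gamma v_t+\beta(v_t-v_{t-1})$ and $v_t\psi_t\le\phi_t$, we obtain
$$\sum_{t=s+1}^T\gamma g_t^2\psi_t\le\gamma\sum_{t=s+1}^T\phi_t+2\phi_s.$$
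Sum (9), insert this bound, and use $\sqrt\kappa\,\zeta\gamma=(1-a)\theta$. ∎

### C.2 Proof of Lemma 9

Condition on the past and fix $i$. Then $z_{t,i}=F(g_{t,i})$, where
$$F=m\phi,\quad m(g)=am_{t-1}+(1-a)g,\quad D(g)=\sqrt{\beta v_{t-1}+\gamma g^2},\quad\phi=\frac1{D+\epsilon}.$$
The function $F$ is continuously differentiable, and both $F$ and $F'$ are bounded. The covariance of $\xi_{t,i}$ and $(H_t\xi_t)_i$ is $(H_t\Sigma_t)_{ii}/b$. In the Gaussian case, Gaussian integration by parts gives the claim with equality.

For the other case, note that $|D'|\le1$, $|D''|\le1/D$ and $|m|\le\zeta D$ wherever $D>0$. Thus
$$|F''|=\big|-2(1-a)\phi^2D'+2m\phi^3(D')^2-m\phi^2D''\big|\le5\zeta\phi^2.$$
By (3), $F'$ is Lipschitz with constant $\Lambda=5\zeta\phi_{t-1}^2/\beta$.

Let $X$ be the noise of the first sample in the batch. Put $x=X_i$, $y=(H_tX)_i$ and $g^-=g_{t,i}-x/b$, so that $g^-$ is independent of $X$. Symmetry among the samples gives
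$$\mathbb E[F(g_{t,i})(H_t\xi_t)_i]=\mathbb E[F(g^-+x/b)\,y].$$
Expand $F$ at $g^-$ and use $\mathbb Ey=0$. Then replace $\mathbb EF'(g^-)$ by $\mathbb EF'(g_{t,i})$. This shows that the right side differs from $\mathbb EF'(g_{t,i})\,\mathbb E[xy]/b$ by at most
$$\frac\Lambda{b^2}\Big(\tfrac12\mathbb E[x^2|y|]+\mathbb E|x|\;|\mathbb E[xy]|\Big)\le\frac{2\kappa^{3/2}K\Lambda}{b^2}H_{ii}^{1/2}(H^2)_{ii}.$$
Since $\mathbb E[xy]=(H_t\Sigma_t)_{ii}$, the claim holds with $\chi=10\kappa^{3/2}\zeta K/(\beta\sqrt b)$. ∎

### C.3 Proof of Lemma 10

Fix a coordinate. The conditional variance of $g_t$ is at least $\sigma^2$. A Gaussian variable with this variance falls in $[-\beta\sigma/4,\beta\sigma/4]$ with probability at most $\beta/4$.

In the non-Gaussian case, the Berry–Esseen theorem bounds the distance between the distribution function of $g_t$ and that of the matching Gaussian by $K/\sqrt b$. For $b\ge64K^2/\beta^2$, both cases therefore give
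$$\mathbb P_{t-1}(|g_t|\le\beta\sigma/4)\le\beta/2.$$
On this event, $\phi_t^2\le\phi_{t-1}^2/\beta$. Off it, $\sigma\phi_t\le C_0$. Hence
$$\sigma\mathbb E\phi_t^2\le\tfrac12\sigma\mathbb E\phi_{t-1}^2+C_0\mathbb E\phi_t,\qquad\sigma^2\mathbb E\phi_t^2\le\tfrac12\sigma^2\mathbb E\phi_{t-1}^2+C_0^2.$$
Averaging the first inequality with weights $\pi_i$ proves the first claim.

Since $\phi_0=1/\epsilon$, the second inequality gives $\sigma^2\mathbb E\phi_t^2\le3C_0^2$ for $t\ge t_1$. Use this bound when $\sigma\ge\epsilon$, and use $\phi_t\le1/\epsilon$ otherwise. In both cases,
$$\mathbb E[\phi_t+\sigma\phi_t^2]\le\frac C{\sigma+\epsilon}.$$

For the lower bound, $G_{t,i}^2\le(H_t)_{ii}\langle G_t,H_t^+G_t\rangle$. Assumptions 1 and 3 then give $\mathbb Eg_t^2\le2\kappa\nu bT\sigma^2$ for all $t\le T$, and the same bound holds for $\mathbb Ev_t$. By Jensen's inequality,
$$\mathbb E\phi_t\ge\frac1{\sqrt{2\kappa\nu bT}\,(\sigma+\epsilon)}.$$
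Averaging the last two displays with weights $\pi_i$ proves the second claim. ∎

### C.4 Proof of Lemma 11

Squaring $am_{t-1}=m_t-(1-a)g_t$ gives
$$2(1-a)g_tm_t=(1-a)^2g_t^2+m_t^2-a^2m_{t-1}^2.$$
Multiply by $\phi_t$ and sum. By (3) and $a<\beta$, we have $a^2\phi_t\le\phi_{t-1}$. Since $m_0=0$, the last two terms have a nonnegative sum. Therefore
$$\sum_{t=1}^Tg_tz_t\ge\frac{1-a}2\sum_{t=1}^Tg_t^2\phi_t.$$
Next, (3) gives $\gamma g_t^2\phi_t\ge v_t\phi_t-\sqrt\beta\,v_{t-1}\phi_{t-1}$. Sum this, using $v_0=0$, $1-\sqrt\beta\ge\gamma/2$ and $v_t\phi_t\ge D_t-\epsilon$:
$$\sum_{t=1}^Tg_t^2\phi_t\ge\frac12\sum_{t=1}^T(D_t-\epsilon).$$
The two displays prove the lemma. ∎

### C.5 Proof of Proposition 2

Each row norm of the rotated operator is distributed as $\|H[uv^\top]\|_F$, where $u$ and $v$ are independent uniform unit vectors. We use two facts. First, $\mathbb E|\langle u,x\rangle|\ge\sqrt{2/(\pi m)}\,\|x\|$ for $u\in\mathbb R^m$. Second, every random vector $Y$ satisfies $\mathbb E\|Y\|\ge\|(\mathbb E|Y_j|)_j\|$, by Jensen's inequality.

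For a matrix $\Psi$ with $\|\Psi\|_F=1$, these give
$$\mathbb E|u^\top\Psi v|\ge\sqrt{2/(\pi m)}\;\mathbb E\|\Psi v\|\ge\frac2{\pi\sqrt{mn}}.$$
Apply the second fact to $Y_j=\lambda_ju^\top\Psi_jv$, where $(\lambda_j,\Psi_j)$ are the eigenpairs of $H$. We obtain $\mathbb E\|H[uv^\top]\|_F\ge2\|H\|_F/(\pi\sqrt N)$. Summing over the $N$ rows proves the claim. ∎

### C.6 Proofs of Corollaries 4 and 5

For Corollary 4, inner products of positive semidefinite matrices are nonnegative. Hence $\|H\|_F^2\ge\tau^2\sum_jp_j^2/k_0$, so $k\le k_p$. Since $\|H\|_F=\tau/\sqrt k$, Theorems 1 and 3 give the stated bound with $k$ in place of $k_p$. That expression decreases in $k$ wherever it is positive.

Let $\mathbb E_s$ denote expectation under the Zipf law with exponent $s$. Then
$$\frac{\mathrm d}{\mathrm ds}\log\sum_jp_j^2=2\big(\mathbb E_s\log j-\mathbb E_{2s}\log j\big)\ge0,$$
because $\frac{\mathrm d}{\mathrm ds}\mathbb E_s\log j=-\operatorname{Var}_s(\log j)\le0$. So $k_p$ is nonincreasing in $s$.

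For Corollary 5, restrict the inequality $G_tG_t^\top\preceq\langle G_t,H_t^+G_t\rangle H_t$ to each diagonal block. This shows that $G_t$ lies in the range of $H_t^{\rm w}$ and that
$$\langle G_t,(H_t^{\rm w})^+G_t\rangle\le L\langle G_t,H_t^+G_t\rangle.$$
Theorem 1 thus applies to $H_t^{\rm w}$ with $L\nu$ in place of $\nu$. It gives the lower bound $c\,\delta_{\rm w}^2\|H^{\rm w}\|_F/\sqrt{L\nu b+k_{\rm w}}$ for Adam.

For Muon, only $L$ blocks occur in the argument of Appendix B.1. Its within-layer NDS is therefore at most $\sqrt{\kappa r/L}\,\|H^{\rm w}\|_F/d$. Comparing the two bounds completes the proof. ∎
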